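# The Computational Cost of a Missing Determination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A determination tree tells a learner which attributes are functions of which others. Tadepalli and Russell (1998) showed that, given the tree and membership queries, read-once formulas over any suitably closed learnable basis can be learned in polynomial time. We ask how much of the tree can be withheld, and construct a basis that meets their conditions for which almost none can be. One missing node of constant fan-in can be handled by exhaustive search. If its fan-in may grow with the number $N$ of attributes, however slowly, then polynomial-time learning is possible if and only if all Boolean circuits are learnable with membership queries. If its fan-in is unrestricted and subexponentially secure one-way functions exist, the basis can be chosen so that learning takes time $2^{\Omega(N)}$, which is optimal up to the constant in the exponent. We also find the threshold for $k$-decision lists with $k\ge3$. Any constant number of missing nodes can be tolerated, but no unbounded number can, assuming local pseudorandom generators and one-way functions. The lower bounds are for distribution-free learning with arbitrary hypotheses.

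**Keywords:** determinations, tree-structured bias, prior knowledge, read-once formulas, membership queries, lower bounds

## 1. Introduction

Prior knowledge can save a learner examples, and it can also save computation. The tree-structured bias of Russell (1988) was introduced for the first purpose. It consists of a tree of attributes in which each attribute is determined by its children, and only the leaves and the root are observed.

Tadepalli and Russell (1998) showed how to exploit this bias efficiently. If the functions at the nodes come from a learnable class with mild closure properties, called the *basis*, then the whole function is learnable from examples and membership queries. Their algorithm must be told the entire tree. They asked whether this is necessary, both for general bases and for the $k$-decision lists used in their experiments.

Knowledge supplied by an expert is more likely to be incomplete than absent. We therefore study a learner whose tree lacks a few intermediate nodes. Every determination it is given is true, but some could have been broken down further. We prove the following.

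1. There is a basis satisfying the conditions of Tadepalli and Russell for which one missing node of arbitrarily slowly growing fan-in makes learning as hard as learning all circuits (Theorem 3). Both the fan-in and the hardness assumption are the best possible.
2. Under subexponentially secure one-way functions, one missing node can raise the running time from polynomial to $2^{\Omega(N)}$ (Theorem 4). Any function can be learned with $2^N$ queries.
3. For $k$-decision lists with $k\ge3$, learning is polynomial exactly when the number of missing nodes is bounded. Even for $k=2$, the tree cannot be dispensed with. The negative statements assume local pseudorandom generators and one-way functions (Theorem 5).
4. One missing node of at most logarithmic fan-in defeats learning over 3-CNF formulas and truth tables, assuming one-way functions and the hardness of learning juntas (Theorem 6).

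Section 2 gives the idea informally, and Section 3 defines the model. Section 4 shows when queries are uninformative. Section 5 constructs the basis and its learning algorithm. Section 6 proves the two main lower bounds, and Section 7 treats the familiar bases. Sections 8 and 9 discuss related work and open problems.

## 2. Missing Determinations: A Motivating Example

Imagine a machine in which every quantity is measured by many redundant sensors. A monitor reads a few of the sensors and stops the machine if their readings are inconsistent. A controller reads all the others.

An experimenter who knows which sensors feed the monitor can hold them fixed and probe the controller freely. She can even put it into states far from normal operation, where its design may be easy to read off.

Now suppose that nobody has told her which sensors feed the monitor. Every large experiment disturbs one of them, and the machine stops. If the controller also stops on small inconsistencies, then small experiments cannot locate the monitor either.

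The main difficulty in making this precise is closure. The controller must remain learnable after its inputs have been permuted, negated and partly fixed in an unknown way.

## 3. Learning with Missing Determinations

A class is *pwm-predictable* if there is an algorithm with the following property. It is given the number of variables, a bound $s$ on the size of the target, parameters $\epsilon$ and $\delta$, examples from an arbitrary distribution, and membership queries. In time polynomial in the number of variables, $s$, $1/\epsilon$ and $1/\delta$, it outputs a polynomial-time evaluable hypothesis that has error at most $\epsilon$ with probability at least $1-\delta$. The class is *pac-predictable* if no queries are needed.

It suffices to find, with high probability, a hypothesis that is consistent with a given sample and has polynomial size independent of the sample size (Blumer, Ehrenfeucht, Haussler, & Warmuth, 1989).

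Let $T$ be a tree whose leaves are $N$ distinct attributes. We write $T^{\mathcal B}$ for the formulas obtained by placing a gate from the basis $\mathcal B$ at each internal node. A *projection* of a gate replaces some of its variables by 0. The following is Theorem 4 of the source paper.

**THEOREM 1 (TADEPALLI AND RUSSELL)** *Suppose that (a) the closure of $\mathcal B$ under variable negation is pac-predictable, or (b) its closure under variable negation and projection is pwm-predictable. Then an algorithm that is given $T$ can pwm-predict $T^{\mathcal B}$.*

*Definition 1.* To *delete* a non-root internal node is to remove it and attach its children to its parent. A basis $\mathcal B$ is *predictable with $r$ missing determinations* if one algorithm pwm-predicts $T^{\mathcal B}$, for every $T$, when given only a tree $T'$ obtained from $T$ by at most $r$ deletions. We add "of fan-in $b$" when every deleted node has at most $b$ children in $T$. Both $r$ and $b$ may depend on $N$.

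The children of each node of $T'$ are unordered, and all our bases are closed under permutation of inputs. In every lower bound, $T'$ is the flat tree whose root is adjacent to all the attributes.

A $k$-decision list is a sequence of rules "if this conjunction of at most $k$ literals holds, output this bit," ending with a default rule. For fixed $k$, these satisfy condition (a) (Rivest, 1987). We first record the upper bounds that our results will match.

**PROPOSITION 1**

*1.1. A basis that satisfies Theorem 1 and is closed under permutation is predictable with one missing determination of constant fan-in.*

*1.2. For constants $k$ and $r$, the $k$-decision lists are predictable with $r$ missing determinations.*

**Proof:**

1.1. There are polynomially many candidates for $T$. Run the algorithm of Theorem 1 on each, up to its time bound, and select a hypothesis using a fresh sample.

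1.2. Let $g(y,z)$ be a $k_1$-decision list and $h$ a $k_2$-decision list. For each rule of $h$ in order, with output $\beta$, list the rules of $g(\beta,z)$, each conjoined with the condition of that rule. The result is a $(k_1+k_2)$-decision list for $g(h,z)$. Hence every node of $T'$ computes a $k(r+1)$-decision list, and Theorem 1 applies to $T'$. □

Throughout, one-way functions are secure against circuits.

## 4. Uninformative Queries

We will choose the missing nodes at random and show that the answers to queries can be anticipated without knowing them.

**LEMMA 1** *Let $F$ be a random target and $F^*$ a fixed function. Suppose that they always agree on the support of a fixed example distribution, and that $\Pr[F(z)\ne F^*(z)]\le\eta$ for every $z$. A learner that makes at most $M$ queries, and is given the same inputs, examples and coins, behaves identically on $F$ and $F^*$ except with probability $M\eta$.*

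**Proof:** Fix the examples and the coins. The run on $F^*$ makes at most $M$ queries, which do not depend on $F$. The two runs coincide unless $F$ and $F^*$ differ on one of them. □

In a polynomial-time reduction, let $\kappa$ be the sum of the number of variables, the size bound, $\lceil1/\epsilon\rceil$ and $\lceil1/\delta\rceil$ of the problem being reduced, plus a large constant. Our targets will have size polynomial in $\kappa$, and $\eta$ will be $\kappa^{-\omega(1)}$. Then $M\eta\le\delta/2$, so it suffices to run the learner on $F^*$ with confidence parameter $\delta/2$, stopping it at its time bound.

We arrange the attributes in *columns* of equal height $q$. For a word $w$ with one bit per column, $\mathrm{rep}(w)$ is the assignment that gives each attribute the bit of its column.

*Definition 2.* Fix a set of *legal* words and some gates whose inputs are labeled with columns. Suppose that at most $\alpha q$ inputs in total carry any one label, where $\alpha<1/2$. A *random split* connects these inputs to distinct attributes of the indicated columns, uniformly at random. The gates and all remaining attributes are children of the root. The root outputs 1 exactly when all the gates output 1 and its own attributes agree with $\mathrm{rep}(w)$ for some legal $w$.

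Call the resulting function $F$. Its values on the assignments $\mathrm{rep}(w)$ do not depend on the split. Let $F^*$ take those values there and be 0 elsewhere.

*Definition 3.* A gate is *$t$-guarded* if, for every legal $w$, it outputs 0 whenever at least one and fewer than $t$ of the values it receives from $\mathrm{rep}(w)$ are changed.

**LEMMA 2** *If all the gates of a random split are $t$-guarded, then $\Pr[F(z)\ne F^*(z)]\le\alpha^t$ for every $z$.*

**Proof:** We may assume that $z$ is not of the form $\mathrm{rep}(w)$, and must bound $\Pr[F(z)=1]$. Let $w$ list the majority values of the columns of $z$, with ties broken arbitrarily. Let $E\ne\emptyset$ be the set of attributes on which $z$ and $\mathrm{rep}(w)$ differ. Neither depends on the split.

The root holds a strict majority of each column. Thus $F(z)=1$ implies that $w$ is legal and that every attribute of $E$ is connected to a gate. Since the gates are guarded, it also implies $|E|\ge t$. The probability that all of $E$ is connected to gates is at most $\alpha^{|E|}$. □

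## 5. The Basis

Each of our gates evaluates a circuit on encoded inputs. In a region far from all the encodings, it instead evaluates a polynomial that discloses the circuit.

Fix an integer $a\ge2$, and put $R=8a+4$ and $D=8a+1$. All code lengths $\ell$ below are larger than a suitable constant depending on $a$.

### 5.1. Two Codes

We use two maps $\varphi:\{0,1\}^n\to\{0,1\}^\ell$.

The *dense code* is linear, with $n\ge\rho\ell$ and minimum distance at least $\gamma\ell$, for absolute constants $\rho,\gamma>0$. The codes of Justesen (1972), padded with zeros, provide one in polynomial time for every large $\ell$.

For the *sparse code*, $n$ is a power of two and $\ell=n^7$. Regard a message $u$ as the coefficients of a polynomial $P_u$ of degree less than $n$ over $\mathrm{GF}(n^3)$. There are $n^6$ *positions* $(\xi,\zeta)\in\mathrm{GF}(n^3)^2$. The *symbol* at a position consists of the first $\log_2n$ bits of $\zeta P_u(\xi)$. Each position has $n$ coordinates, one for each possible symbol, and only the coordinate of the actual symbol is 1. Every codeword therefore has $\ell/n$ ones.

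For both codes, we can recognize codewords and recover their messages in polynomial time. For the sparse code, find each $P_u(\xi)$ by trying all values, and then interpolate.

**LEMMA 3** *Any $n^2$ distinct words of the sparse code have a common zero in at most $2\ell/n$ coordinates.*

**Proof:** For $u\ne u'$, the polynomial $P_u-P_{u'}$ has fewer than $n$ roots. At any other $\xi$, the symbols agree for a fraction $1/n$ of the values $\zeta$. So two codewords have a common one in at most a fraction $n^{-2}+n^{-3}$ of the coordinates.

Let $X$ count the given words that have a one in a random coordinate. Then $\mathrm E[X]=n$ and $\mathrm E[X^2]\le n+n^4(n^{-2}+n^{-3})$. The variance is at most $2n$, and Chebyshev's inequality gives $\Pr[X=0]\le2/n$. □

### 5.2. The Gates

A gate $G$ is specified by one of the two codes, a division of its inputs into $\ell$ *blocks*, and a circuit $C$ with $n$ inputs whose description is padded to $\ell^a-\ell$ bits. In a dense gate, each block has $R$ inputs. In a sparse gate, each has between $n$ and $2n$ inputs, where $n\ge R$.

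*Definition 4.* A setting of the inputs is a *core point* if every block is constant and the block values spell $\varphi(u)$ for some $u$ with $C(u)=1$. A setting of a dense gate is *remote* if the first two inputs differ in at least $\gamma\ell/4$ blocks. A setting of a sparse gate is *remote* if at most $7\ell$ inputs are 0.

Remoteness is a threshold function of degree at most two. No core point is remote. Changing one input of a core point gives a point that is neither core nor remote.

We next define the disclosing polynomial. It needs an addressing scheme that works within any sufficiently large set of blocks. Number the blocks $1,\ldots,\ell$, and let $p\le2\ell$ be the least prime that is at least $\ell$. Number the elements of $\mathrm{GF}(p)^a$ from 1. A tuple of blocks $(v_1,\ldots,v_{4a})$ *names* $e$ if the ratios

$$\frac{v_{4i-3}-v_{4i-2}}{v_{4i-1}-v_{4i}}\pmod p,\qquad i=1,\ldots,a,$$

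are defined and form the element numbered $e$.

**LEMMA 4** *If $V$ is a set of more than $\sqrt p$ blocks, then every $e\le p^a$ is named by a tuple from $V$.*

**Proof:** For any $\xi\in\mathrm{GF}(p)$, the map $(v,w)\mapsto v-\xi w$ is not injective on $V^2$. A collision gives $v-v'=\xi(w-w')$ with $w\ne w'$. Apply this to each of the $a$ ratios. □

In block $v$, call the first $R$ inputs $x_v$, then $s_{v,0},s_{v,1},s_{v,2}$, and then $y_{v,j,i}$ for $j\in\{0,1\}$ and $1\le i\le4a$. Put $L=\ell^a$. Let $d_1,\ldots,d_L$ be the inputs $x_1,\ldots,x_\ell$ followed by the bits describing $C$. Over $\mathrm{GF}(2)$, define

$$A_e=\sum_{(v_1,\ldots,v_{4a})\text{ naming }e}\ \prod_{i=1}^{4a}y_{v_i,\,e\bmod2,\,i},\qquad S_j=\sum_v(s_{v,j}+x_v),$$

$$\Lambda=\sum_{e=1}^{L-1}S_{e\bmod2}\,A_eA_{e+1}+S_2\sum_{e=1}^{L}A_ed_e.$$

The degree of $\Lambda$ is at most $D$. It vanishes when all blocks are constant, because each $S_j$ does.

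*Definition 5.* The gate $G$ outputs 1 at its core points, outputs $\Lambda$ at remote points, and outputs 0 elsewhere.

*Definition 6.* The basis $\mathcal B_a$ consists of

1. all systems of equations of degree at most two over $\mathrm{GF}(2)$, and
2. all functions $\lambda\wedge G(\sigma(z))$, where $\lambda$ is a constant or a literal, the substitution $\sigma$ gives each input of $G$ a constant or a literal, and no variable is used twice. Some variables may be unused.

A function of the second kind is represented by the specification of $G$ together with $\lambda$ and $\sigma$, so its size is at least $\ell$. Members of $\mathcal B_a$ can be evaluated in polynomial time. The basis is closed under negating and permuting variables, and under fixing them to either constant.

### 5.3. The Learning Algorithm

Given $\sigma$, call a block *free* if all its inputs receive literals. A core point *survives* if it is in the range of $\sigma$. We call an assignment $z$ core or remote if $\sigma(z)$ is. We call $z$ *deep* if every assignment within Hamming distance $D$ of it is remote.

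The next lemma says that a substitution either leaves few core points or leaves the polynomial readable.

**LEMMA 5** *For every $G$ and $\sigma$, one of the following holds.*

*(i) At most $\ell$ core points survive, and each is closer to all the others than to any remote point.*

*(ii) More than $\sqrt p$ blocks are free. If $G$ is dense, at least half of all assignments are deep. If $G$ is sparse, the bitwise complement of every core assignment is deep.*

**Proof:** Let $G$ be dense. If at most one core point survives, (i) holds. Otherwise two survivors differ in at least $\gamma\ell>\sqrt p$ blocks, all of which must be free. Under a random assignment, the first two inputs of each free block differ independently with probability $1/2$. With probability at least $1/2$, this happens in at least $\gamma\ell/2\ge\gamma\ell/4+D$ blocks. Such an assignment is deep.

Let $G$ be sparse. A core point has at most $2\ell$ ones, and a remote point has at least $(n-7)\ell$. So (i) holds if fewer than $n^2$ core points survive.

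Otherwise, by Lemma 3, at most $2\ell/n$ blocks contain an input fixed to 0. At most $\ell/n$ blocks contain an input fixed to 1. Hence at least $(1-3/n)\ell>\sqrt p$ blocks are free. After a core assignment is complemented, an input is 0 only if it was 1 before or is fixed to 0. There are at most $2\ell+4\ell\le7\ell-D$ such inputs, so the complement is deep. □

**THEOREM 2** *For every $a\ge2$, the basis $\mathcal B_a$ is pwm-predictable. It therefore satisfies condition (b) of Theorem 1.*

**Proof:** Given a sample, we generate polynomially many hypotheses of polynomial size and return one that is consistent. We may therefore guess a constant number of items from polynomial ranges. A wrong guess is abandoned if a step fails or exceeds its time or size bound.

Suppose first that the target is $\lambda\wedge G(\sigma(z))$. Guess $\lambda$, the type of $G$, and $\ell\le s$. The case $\lambda=0$ is trivial. Otherwise discard the examples that falsify $\lambda$, make $\lambda$ true in every query, and conjoin it to the final hypothesis. It remains to handle $G\circ\sigma$.

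*Step 1: find a function $h$ that accepts every core example and accepts only core assignments.*

If the sample has no core example, take $h=0$. Otherwise guess a core example $z_0$, and guess which case of Lemma 5 holds.

In case (i), query the neighbors of $z_0$. The variables whose change makes the answer 0 are exactly those used by $\sigma$. Measure distance on these variables only. For some radius, which we guess, the positive examples within that radius of $z_0$ are exactly the core examples. They show at most $\ell$ patterns on these variables. Let $h$ accept those patterns.

In case (ii), obtain a deep assignment. For a sparse gate, complement $z_0$. For a dense gate, try $O(\log(1/\delta))$ random assignments. Query all assignments within distance $D$ of the deep one. The answers are values of $\Lambda\circ\sigma$. A polynomial of degree at most $D$ over $\mathrm{GF}(2)$ is determined by its values on a ball of radius $D$, so we recover $\Lambda\circ\sigma$ by interpolation.

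Write $\partial_yf=f|_{y=0}+f|_{y=1}$. For a monomial $\mu$, let $\partial_\mu$ apply this operation for each of its variables. If $\mu$ is a monomial of $A_e$ and $v$ is any block, then

$$\partial_\mu\partial_{s_{v,2}}\Lambda=d_e,\qquad \partial_\mu\partial_{s_{v,\,e\bmod2}}\Lambda=A_{e+1}\quad(e<L).\tag{1}$$

Indeed, the $A_{e'}$ are multilinear and homogeneous of the same degree, and no two share a monomial. So $\partial_\mu A_{e'}$ is 1 for $e'=e$ and 0 otherwise. The accompanying factors, namely $d_{e'}$ or $A_{e'+1}$ with $e'\equiv e\pmod2$, contain no variable of $\mu$.

No variable is used twice by $\sigma$. Hence (1) remains true after substitution, provided that the inputs being differentiated receive literals. Moreover, the monomials of degree $4a$ in $A_e\circ\sigma$ are exactly the images of those monomials of $A_e$ whose inputs all receive literals. By Lemma 4, there is one for every $e$.

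Guess the variables that occupy $s_{v,0},s_{v,1},s_{v,2}$ in one free block, and guess one monomial of degree $4a$ in $A_1\circ\sigma$. Equation (1) yields $d_1\circ\sigma$ and $A_2\circ\sigma$. Choose any monomial of degree $4a$ in the latter, and continue. This recovers $C$, and it recovers each $x_v\circ\sigma$ as a literal or a constant.

The core examples are the positive examples at which $\Lambda\circ\sigma=0$. Let $h$ accept $z$ if it lies in their affine hull over $\mathrm{GF}(2)$ and the values $x_v(\sigma(z))$ spell some $\varphi(u)$ with $C(u)=1$. Constancy of the blocks is an affine condition, so $h$ accepts only core assignments.

*Step 2: fit the remaining positive examples.*

Consider the polynomials of degree at most $D$ over $\mathrm{GF}(2)$ that vanish on all positive examples rejected by $h$. Compute a basis for them, and let $Z$ be their common zero set. One of these polynomials is $1+\Lambda\circ\sigma$, so no negative example in $Z$ is remote. All the remaining positive examples are remote.

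Linear programming therefore finds a threshold function $\theta$ of degree two that accepts the remaining positive examples and rejects the negative examples in $Z$. A basic solution has polynomial size, independent of the sample size. The hypothesis $h\vee(Z\wedge\theta)$ is consistent with the sample.

Finally, if the target is a system of quadratic equations, the set $Z$ computed from all the positive examples is itself consistent. □

## 6. One Missing Determination

### 6.1. A Small Missing Node

In our first lower bound, the root is a sparse gate and the missing node is the monitor of Section 2.

**THEOREM 3** *Let $a\ge2$, and let $b(N)$ tend to infinity. Then $\mathcal B_a$ is predictable with one missing determination of fan-in $b(N)$ if and only if Boolean circuits are pwm-predictable. In particular, it is not so predictable if one-way functions exist.*

**Proof:** Every formula over $\mathcal B_a$ has a circuit of polynomial size, which proves one direction.

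For the other, let $C$ be an unknown circuit. Let $n$ be the least power of two that is at least $\kappa$, and pad the inputs of $C$ to length $n$. Take the sparse code, and give each of its $\ell=n^7$ coordinates a column of $2n$ attributes. Thus $N=2n\ell$. Define

$$F^*(z)=\begin{cases}C(u)&\text{if }z=\mathrm{rep}(\varphi(u)),\\0&\text{if $z$ is not of this form.}\end{cases}$$

Examples of $C$ translate into examples of $F^*$, and a query to $F^*$ takes at most one query to $C$. A hypothesis for $F^*$ gives one for $C$ with the same error. It remains to construct a random target $F$ to which Lemma 1 applies. The reduction itself never has to construct $F$.

Let $m$ be the largest power of two with $m\le\log_2n$ and $2m^2\le b(N)$. Then $m$ tends to infinity with $n$. Divide the $n^6$ positions into $m$ equal groups. Independently in each group, choose a random position, a random pair of distinct columns at that position, and $m$ random attributes from each of the two columns.

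These $2m^2$ attributes are the children of the missing node. It outputs 1 exactly when its attributes agree within each column and no chosen pair of columns has both values 1. This is a system of quadratic equations.

The root computes $\lambda\wedge G$, where $\lambda$ is the output of the missing node. Here $G$ is the sparse gate for $C$ whose blocks are the remaining attributes of the columns. The target $F$ has size polynomial in $n$, and $F(\mathrm{rep}(\varphi(u)))=C(u)$ for every $u$.

Fix any other assignment $z$. If $F(z)=1$, then the missing node outputs 1 and $G$ receives either a core point or a remote point.

Suppose that it receives a core point. The root holds a strict majority of every column, so the corresponding codeword is determined by $z$ alone. Fix a column in which $z$ differs from that codeword. The differing attributes there must be exactly the $m$ held by the missing node. This has probability at most $1/\binom{2n}{m}\le(m/2n)^m$.

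Suppose that it receives a remote point. Then $z$ has at most $7\ell+2m^2\le8\ell$ zeros. A group contains $2n\ell/m$ attributes, so at most a fraction $4m/n$ of them are 0. Each chosen column is uniform among the columns of its group. Its chosen attributes are therefore all 0 with probability at most $4m/n$. The missing node requires this of at least one of the two columns in every group, which has probability at most $(8m/n)^m$.

Lemma 1 thus applies with $\eta=2(8m/n)^m=n^{-\omega(1)}$, and circuits are pwm-predictable.

For the last assertion, one-way functions yield pseudorandom functions (Goldreich, Goldwasser, & Micali, 1986; Håstad, Impagliazzo, Levin, & Luby, 1999). These have small circuits and are not pwm-predictable. □

By Proposition 1.1, the condition on $b$ cannot be replaced by a constant bound. The missing node can be described in $O(b(N)\log N)$ bits, and a learner can enumerate $O(\log N)$ unknown bits in polynomial time. So for general bases, Theorem 1 tolerates no more ignorance than exhaustive search can make up for.

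### 6.2. A Large Missing Node

We now exchange the roles of the two nodes. A one-way function is *subexponentially secure* if, for some $\beta>0$ and all large input lengths $k$, no circuit of size $2^{k^\beta}$ inverts it with probability $2^{-k^\beta}$. The constructions just cited then give pseudorandom functions with security of the same form, for a smaller $\beta$. In the next theorem, running time includes one evaluation of the hypothesis.

**THEOREM 4** *Suppose that subexponentially secure one-way functions exist. Then there are constants $a$ and $c>0$ and, for infinitely many $N$, a distribution and a family of two-gate targets over $\mathcal B_a$ of size $N^{O(1)}$ with the following properties. Given its determination tree, each target is pwm-predictable in polynomial time. If the one intermediate node is missing, no algorithm running in time $2^{cN}$ predicts all the targets with $\epsilon=\delta=1/4$, once $N$ is large.*

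**Proof:** Take the dense code of length $\ell$. Choose a pseudorandom function with one output bit and key length $\lceil\ell^{2/\beta}\rceil$. Oracle circuits of size $2^{\ell^2}$ have advantage at most $2^{-\ell^2}$ against it. Let $C$ evaluate it, with a random key, on padded $n$-bit messages. For a suitable constant $a$, the description of $C$ fits in $\ell^a-\ell$ bits.

Use $\ell$ columns of height $2R+1$, so that $N=(2R+1)\ell$. Let the legal words be the codewords. Form a random split whose only gate is the dense gate for $C$, with block $v$ drawn from column $v$. The root is a system of linear equations, so the target is a formula over $\mathcal B_a$. Theorems 1 and 2 give the first property.

The gate is $(\gamma\ell/4)$-guarded, because fewer than $\gamma\ell/4$ changes reach neither another codeword nor a remote point. By Lemma 2, we may take $\eta=2^{-\gamma\ell/4}$ in Lemma 1.

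Let the examples be $\mathrm{rep}(\varphi(u))$ for uniform $u$. Run a learner with time bound $M\le2^\ell$, and test its hypothesis on one fresh example. Replacing $F$ by $F^*$ changes the probability of passing the test by at most $M\eta$.

The experiment now uses $C$ only as an oracle, and it has circuit size $2^{O(\ell)}$. Replacing $C$ by a random function therefore changes the probability by at most $2^{-\ell^2}$.

The test message has appeared in an earlier example or query with probability at most $M2^{-\rho\ell}$. Otherwise its label is independent of the prediction. So in the original experiment, the probability of passing is at most

$$\tfrac12+M2^{-\gamma\ell/4}+2^{-\ell^2}+M2^{-\rho\ell}.$$

For $M=2^{cN}$ with $c=\min(\gamma/8,\rho/2)/(2R+1)$, this is $\frac12+2^{-\Omega(N)}$. A learner that succeeded on every target with $\epsilon=\delta=1/4$ would pass with probability at least $9/16$. □

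## 7. Decision Lists and Other Familiar Bases

The basis $\mathcal B_a$ was designed for the lower bounds. We now show that missing determinations are also costly for standard bases satisfying condition (a).

The *$t$-copy gate* of a function $g$ has $t$ inputs for each variable of $g$. It outputs 1 exactly when the copies of each variable agree and their common values satisfy $g$. It is $t$-guarded for any set of legal words.

We need the following form of the signature argument of Angluin and Kharitonov (1995). Its proof is in the Appendix.

**LEMMA 6** *Assume that one-way functions exist. Suppose that a polynomial-time algorithm, given any 3-CNF formula $\psi$, pwm-predicts $\psi(x,y)\wedge f(x)$ for all $f$ in a class $\mathcal F$. Then $\mathcal F$ is pac-predictable.*

The *local generator assumption* says that, for every constant $c>1$, some predicate of constant arity makes Goldreich's generator on a random hypergraph, with $n$ inputs and $n^c$ outputs, pseudorandom up to advantage $1/3$. Under this assumption, DNF formulas with $r(n)$ terms are not pac-predictable for any $r(n)\to\infty$ (Daniely & Vardi, 2021, Theorem 3.1).

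**THEOREM 5** *Assume one-way functions and the local generator assumption.*

*(a) For every $\tau>0$, the 2-decision lists are not predictable with $N^\tau$ missing determinations.*

*(b) For $k\ge3$ and nondecreasing $r$, the $k$-decision lists are predictable with $r(N)$ missing determinations if and only if $r$ is bounded.*

**Proof:** The $t$-copy gate of a clause of any width is a 2-decision list. First, for every ordered pair $y,y'$ of copies of a variable, output 0 if $y\wedge\neg y'$. Next, for each literal of the clause, output 1 if it holds on the first copy. Otherwise output 0.

(a) Let $f$ be an unknown CNF formula, which has at most $\kappa$ clauses. Give each variable a column of height $q=\max(2\kappa^2+1,\lceil\kappa^{1/\tau}\rceil)$, and let all words be legal. Form a random split from the $\kappa$-copy gates of the clauses. The root is a 2-CNF formula, and hence a 2-decision list. At most $\kappa\le N^\tau$ nodes are missing.

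We have $F^*(\mathrm{rep}(w))=f(w)$, so examples and queries for $f$ suffice to simulate $F^*$. Lemma 2 gives $\eta\le2^{-\kappa}$. By Lemma 1, a learner would make CNF formulas pwm-predictable, and by Lemma 6 they would be pac-predictable. Complementing the labels contradicts the theorem of Daniely and Vardi.

(b) Bounded $r$ is covered by Proposition 1.2. Suppose that $r$ is unbounded. Let $f$ have $n$ variables and at most $r(n)$ clauses, and let $\psi(x,y)$ be a given 3-CNF formula.

Repeat the construction with a column of height $2\kappa^2+1$ for every variable of $(x,y)$. Let the legal words be those satisfying $\psi$. The root is now a 3-CNF formula, and hence a 3-decision list. Only the clauses of $f$ need missing nodes, and there are at most $r(n)\le r(N)$ of them.

A learner would pwm-predict $\psi\wedge f$. By Lemma 6, CNF formulas with $r(n)$ clauses would be pac-predictable, which is again a contradiction. □

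Part (a) answers the question of Tadepalli and Russell about decision lists, under the stated assumptions. The value $k=2$ is the least possible. A read-once formula over 1-decision lists is a read-once formula over AND, OR and NOT, and these are learnable without the tree (Angluin, Hellerstein, & Karpinski, 1993).

For the last result, consider the basis consisting of 3-CNF formulas and functions written as truth tables. It satisfies condition (a), since we may try both a 3-CNF learner and memorization. A *$j$-junta* is a function that depends on at most $j$ of its variables.

**THEOREM 6** *Let $j$ and $b$ be nondecreasing, with $b(N)\le\log_2N$ for large $N$ and $b(N)/j(N)\to\infty$. Assume that one-way functions exist and that $j(n)$-juntas are not pac-predictable. Then the basis of 3-CNF formulas and truth tables is not predictable with one missing determination of fan-in $b(N)$.*

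**Proof:** Let $f$ be a $j(n)$-junta and $\psi$ a given 3-CNF formula. Use columns of height $\kappa^2$, with the words satisfying $\psi$ as the legal words. Put $t=\lfloor b(\kappa)/j(\kappa)\rfloor$. Form a random split whose only gate is the $t$-copy gate of $f$ on its relevant variables.

This gate has at most $j(n)t\le b(\kappa)\le b(N)$ inputs, and its truth table has at most $\kappa$ entries. The root is a 3-CNF formula. Lemma 2 applies with $\alpha=1/\kappa$, so $\eta\le\kappa^{-t}=\kappa^{-\omega(1)}$. Simulating $F^*$ does not require knowing the relevant variables. Lemmas 1 and 6 would therefore turn a learner into a pac-predictor for juntas. □

Vardi (2026) derives the required hardness of juntas from a subexponential learning-with-errors assumption, for efficiently computable $j(n)=\omega(\log\log n\,\log\log\log n)$. Under that assumption, fan-in $(\log\log N)^3$ suffices in Theorem 6.

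## 8. Related Work

The closest work is that of Tadepalli and Russell (1998). Their negative result keeps the structure known and allows it to be a graph. Ours keep the target read-once and withhold part of its tree. Their reduction starts from Boolean formulas, whereas Theorem 3 starts from circuits and so needs only an arbitrary one-way function.

The tree is known to be unnecessary for several particular bases. These include AND, OR and NOT (Angluin et al., 1993), symmetric and constant fan-in gates (Bshouty, Hancock, & Hellerstein, 1995), and perceptrons (Hancock, Golea, & Marchand, 1994). Caulfield and Seshia (2019) study products of learnable classes when the components are known. We know of no published representation-independent lower bound for a partly known tree.

Several of our ingredients are borrowed. Copying variables and checking that the copies agree is a standard device, used in the hardness results of Angluin et al., Bshouty et al., and Tadepalli and Russell. There the check reads the copies a second time. Here each gate checks only its own inputs, and consistency between gates follows from the learner's ignorance of the split. Hiding checks at random locations is also the principle of trap codes (Broadbent, Gutoski, & Stebila, 2013).

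Storing a secret where only a privileged learner can find it is a familiar way to separate learning models (e.g., Elbaz, Lee, Servedio, & Wan, 2007). Section 5 adds a form of storage that withstands unknown restrictions, negations and permutations. The sparse code is a standard concatenation of Reed–Solomon and Hadamard-type codes, and Lemma 4 is a standard pigeonhole argument from sum-product theory.

## 9. Conclusions and Future Work

Under the stated assumptions, the theorem of Tadepalli and Russell needs essentially all of its tree. One missing node of unbounded fan-in can make learning superpolynomial, and one large missing node can make it fully exponential. Decision lists are more forgiving, but for $k\ge3$ only up to a constant number of omissions.

Several questions remain. The basis $\mathcal B_a$ is artificial, its learner uses queries, and it is not closed under identifying variables. We do not know whether the bound $2^{\Omega(N)}$ holds for a natural basis, or for one satisfying condition (a). For 2-decision lists, there is a gap between a constant number of omissions and $N^\tau$ of them. Finally, our arguments do not decide whether the tree is needed when all gates are $k$-CNF or $k$-DNF formulas.

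## Appendix

**Proof of Lemma 6:** One-way functions yield a signature scheme with stateless, deterministic signing that polynomial-size circuits cannot forge under a chosen-message attack (Rompel, 1990; Goldreich, 2004, Chapter 6).

To learn $f$ from random examples, generate keys with security parameter $\kappa$. Let $y$ consist of a signature and the wire values of the verification circuit. Let $\psi(x,y)$ be the 3-CNF formula stating that the wire values are correct and that the signature on $x$ is accepted. Let $y(x)$ be the satisfying value obtained by signing $x$.

Run the given algorithm with confidence parameter $\delta/2$, replacing each example $x$ by $(x,y(x))$ with the same label. Answer a query $(x,y)$ as follows.

- If it falsifies $\psi$, answer 0.
- If it satisfies $\psi$ and $x$ has appeared in an example, give the known label.
- Otherwise, stop.

In the last case the query contains a forgery. This has negligible probability, uniformly over targets and distributions. If it did not, then fixing the best labeled sample for each $\kappa$ would give a polynomial-size forging circuit. So the simulation is exact except with probability $\delta/2$.

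If the algorithm returns $H$, output $x\mapsto H(x,y(x))$, which has the same error. □
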